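\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sharp Moment Conditions and the Optimal\\ Last-Iterate Rate for HalpernSGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider HalpernSGD for a smooth convex function on a Hilbert space. Colao
and Foglia proved almost sure strong convergence to the projection of the
anchor, together with an expected last-iterate gap $O((\log K)^2/\sqrt K)$,
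for unbiased noise with $p>4$ bounded conditional moments. We give a
horizon-free schedule for which $p>2$ suffices and the gap is at most
$(\frac14+o(1))\,\sigma D\sqrt{(\log K)/K}$. Here $\sigma^2$ bounds the
variance and $D$ bounds the distances of the anchor and the starting point to
the limit. No deterministic schedule improves the rate or the constant
$\frac14$. No schedule with this rate can dispense with the anchor, or guarantee
almost sure convergence when $p=2$. For our schedule and for the original one,
bounded variance alone implies that the iterates converge exactly when the
scaled noise tends to zero. For general Halpern schedules and every $p\ge2$, we
also give a necessary and sufficient condition for almost sure convergence.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $f$ is a convex function on a real Hilbert space $\HH$, that its
Fr\'echet gradient is $L$-Lipschitz, and that its set $S$ of minimizers is not
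empty. To approximate the point $x^*:=P_S(u)$ of $S$ nearest to an anchor $u$,
HalpernSGD follows each stochastic gradient step with Halpern's averaging
\cite{halpern}:
\begin{equation}\label{eq:alg}
 X_{n+1}=\alpha_nu+(1-\alpha_n)\bigl(X_n-\varepsilon_n(\nabla f(X_n)+U_n)\bigr).
\end{equation}
The errors $U_n$ are martingale differences. Colao and Foglia
\cite[Theorem~6.2]{CF} take
\begin{equation}\label{eq:CF}
 \varepsilon_n=\frac1{\sqrt n},\qquad \alpha_n=\frac{\log n}{n}
 \qquad\text{for large }n,
\end{equation}
and assume that the conditional moments of $U_n$ of some order $p>4$ are
bounded. They show that $X_n\to x^*$ almost surely and that
$\E f(X_K)-f(x^*)=O((\log K)^2/\sqrt K)$. They leave open whether the moment
threshold can be lowered and whether the logarithmic losses can be removed.

We settle both questions in Theorem~\ref{thm:main}. For the schedule
\begin{equation}\label{eq:opt}
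 \varepsilon_n=\frac{\kappa}{\sqrt{n\log n}},\qquad
 \alpha_n=\frac1{n\sqrt{\log n}}\qquad\text{for large }n,
\end{equation}
with any $\kappa>0$, bounded variance implies that the events $\{X_n\to x^*\}$
and $\{\varepsilon_nU_n\to0\}$ agree almost surely. In particular, any $p>2$
gives convergence. Let $W_K$ denote the worst expected gap at time $K$ when the
variance is at most $\sigma^2$ and $u,X_0$ are within distance $D$ of $x^*$.
We prove that
\begin{equation}\label{eq:minimax}
 \min_{(\alpha_n),(\varepsilon_n)}\ \limsup_{K\to\infty}
 \sqrt{\frac K{\log K}}\;W_K=\frac{\sigma D}4 ,
\end{equation}
where the minimum is over all deterministic schedules and is attained by
\eqref{eq:opt} with $\kappa=D/\sigma$. The upper limit in \eqref{eq:minimax} is
infinite for every schedule of unanchored SGD. It is also infinite for every
schedule that guarantees almost sure convergence when $p=2$. Along the way we
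determine, for each $p\ge2$, exactly which Halpern schedules guarantee almost
sure convergence (Theorem~\ref{thm:criterion}).

The proofs build on the block comparison of \cite{CF}, the fixed-horizon
analysis of SGD in \cite{GS,CR}, and the horizon-free analysis of subgradient
methods in \cite{KS}. Section~\ref{sec:comparison} says what is taken from each.

\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are real and separable, and convergence in them is in norm. The
constants $L,D,\sigma$ are positive, and $f^*:=f(x^*)$. If $g$ is convex with
$\Lambda$-Lipschitz gradient, then
\begin{equation}\label{eq:coco}
 \inner{\nabla g(x)-\nabla g(y)}{x-y}\ge\Lambda^{-1}\norm{\nabla g(x)-\nabla g(y)}^2;
\end{equation}
this is the Baillon--Haddad theorem \cite{BC}. It makes
$T_\varepsilon:=I-\varepsilon\nabla f$ nonexpansive when $0<\varepsilon\le2/L$.

A \emph{schedule} is any pair of deterministic sequences $\alpha_n\in[0,1)$ and
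$\varepsilon_n>0$, $n\ge0$. The case $\alpha_n\equiv0$ is SGD. A \emph{Halpern
schedule} is one that satisfies the baseline conditions of \cite{CF}:
\[
 \alpha_n>0,\quad \varepsilon_n\le\frac2L,\quad \alpha_n\to0,\quad
 \sum_n\alpha_n=\infty,\quad \varepsilon_n\to0,\quad
 \frac{\varepsilon_n}{\alpha_n}\to\infty .
\]
The initial terms of \eqref{eq:CF} and \eqref{eq:opt} are chosen arbitrarily
subject to these conditions. We write
\[
 \eta_n:=(1-\alpha_n)\varepsilon_n,\qquad
 \lambda_n:=\frac{\alpha_n}{\eta_n},\qquad
 \varphi_K:=\sqrt{\frac{\log K}{K}} .
\]

Let $(\F_n)$ be a filtration and $\E_n:=\E[\,\cdot\mid\F_n]$. The anchor is
deterministic, $X_0$ is square integrable and $\F_0$-measurable, and $U_n$ is
$\F_{n+1}$-measurable. For $p\ge2$, condition $(\mathrm M_p)$ means that
\[
 \E_nU_n=0\quad\text{and}\quad \E_n\norm{U_n}^p\le\sigma^p
 \qquad\text{a.s., for all }n .
\]
It implies $(\mathrm M_2)$, under which every $X_n$ is square integrable.

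An \emph{instance} consists of $\HH$, $f$, $u$, $X_0$ and the noise. We call it
\emph{admissible} if $(\mathrm M_2)$ holds, $\norm{u-x^*}\le D$ and
$\E\norm{X_0-x^*}^2\le D^2$. For a given schedule, set
\[
 W_K:=\sup\{\E f(X_K)-f^*:\ \text{the instance is admissible}\}.
\]
All our lower bounds on $W_K$ use $X_0=u$ and independent errors with
$\norm{U_n}\le\sigma$. They therefore persist under $(\mathrm M_p)$ for every $p$.

\section{Deterministic Halpern--gradient steps}\label{sec:det}

We need two facts about the method without noise. The first is quoted.

\begin{theorem}[{\cite[Theorem~3.4]{CF}}]\label{thm:det}
For a Halpern schedule, every sequence satisfying
$x_{n+1}=\alpha_nu+(1-\alpha_n)T_{\varepsilon_n}x_n$ converges to $x^*$.
\end{theorem}

The second concerns the Moreau envelope
\[
 M_\mu g(y):=\min_z\Bigl\{g(z)+\frac1{2\mu}\norm{y-z}^2\Bigr\}\quad(\mu>0),
 \qquad M_0g:=g .
\]
It is contained in \cite[Lemmas~3.1 and~3.2]{CR}. We include a short proof for
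the range of steps used here.

\begin{lemma}\label{lem:envelope}
Let $g$ be convex with $\Lambda$-Lipschitz gradient, and let $\mu\ge0$. Then
$\nabla M_\mu g$ is $(\mu+1/\Lambda)^{-1}$-Lipschitz. If $0<\eta\le1/\Lambda$,
then
\[
 M_\mu g\bigl(x-\eta\nabla g(x)\bigr)\le M_{\mu+2\eta}\,g(x)\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
Given $y$, let $z$ be its proximal point, with $z=y$ if $\mu=0$, and put
$q=\nabla g(z)$. Then $y=z+\mu q$, $M_\mu g(y)=g(z)+\frac\mu2\norm q^2$ and
$\nabla M_\mu g(y)=q$; see \cite{BC}. For two points $y,y'$, \eqref{eq:coco}
gives $\inner{q-q'}{y-y'}\ge(\mu+1/\Lambda)\norm{q-q'}^2$. This proves the
first claim.

Now let $d=\nabla g(x)$ and $y=x-\eta d$, so that
$x-z=\eta(d-q)+(\eta+\mu)q$. Applying \eqref{eq:coco} to $x$ and $z$, we get
\[
 (\eta+\mu)\inner{d-q}{q}\ge(1/\Lambda-\eta)\norm{d-q}^2\ge0 .
\]
Since $g\ge g(z)+\inner q{\cdot-z}$, it follows that
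\[
 M_{\mu+2\eta}\,g(x)\ge g(z)+\inner q{x-z}-\frac{\mu+2\eta}2\norm q^2
 =M_\mu g(y)+\eta\inner{d-q}q\ge M_\mu g(y).\qedhere
\]
\end{proof}

To apply the lemma, put $f_n:=f+\frac{\lambda_n}2\norm{\cdot-u}^2$ and
$L_n:=L+\lambda_n$. Then $\nabla f_n$ is $L_n$-Lipschitz, and \eqref{eq:alg}
becomes
\begin{equation}\label{eq:tikhonov}
 X_{n+1}=X_n-\eta_n\nabla f_n(X_n)-\eta_nU_n .
\end{equation}
Moreover, $\eta_nL_n=(1-\alpha_n)\varepsilon_nL+\alpha_n\le1$ whenever
$\varepsilon_n\le1/L$.

\section{Stochastic convergence}\label{sec:as}

As in \cite{CF}, we divide time for a Halpern schedule into blocks
$I_j=\{\nu_j,\dots,\nu_{j+1}-1\}$. Here $\nu_0=0$, and $\nu_{j+1}$ is the least
index for which $\sum_{k\in I_j}\alpha_k\ge1$. Thus
$1\le\sum_{k\in I_j}\alpha_k<2$. Put $V_j:=\sum_{k\in I_j}\varepsilon_k^2$. The
accumulation of small errors is governed by the condition
\begin{equation}\label{eq:P}
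 \sum_j\exp(-c/V_j)<\infty\qquad\text{for every }c>0 .
\end{equation}
The next estimate separates this accumulation from individual large errors. Its
proof adapts the truncation method of Fuk and Nagaev \cite{FN}.

\begin{lemma}\label{lem:block}
Assume $(\mathrm M_p)$ with $p\ge2$. For $a\le k<b$, let $R_k$ be a
deterministic nonexpansive map with $R_k0=0$, and define
\[
 w_a=0,\qquad w_{k+1}=(1-\alpha_k)(R_kw_k-\varepsilon_kU_k).
\]
Put $V=\sum_{k=a}^{b-1}\varepsilon_k^2$ and $A=\sum_{k=a}^{b-1}\varepsilon_k^p$.
For $\delta>0$ and $r\ge1$ there are $c,C>0$, depending only on
$p,\sigma,\delta,r$, such that
\[
 \PP\Bigl(\max_{a\le n\le b}\norm{w_n}\ge\delta,\ \
 \max_{a\le k<b}\varepsilon_k\norm{U_k}\le\frac\delta{12r}\Bigr)
 \le C\bigl(A^r+e^{-c/V}\bigr).
\]
\end{lemma}

\begin{proof}
After dividing $w_k$, $U_k$ and $\sigma$ by $\delta$ and replacing $R_k$ by
$\delta^{-1}R_k(\delta\,\cdot)$, we may take $\delta=1$. Call the event in
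question $\mathcal E$. Set $y=1/(12r)$, $\xi_k=\varepsilon_k\norm{U_k}$, and
\[
 Y_k=\mathbf 1_{\{\norm{w_k}<1\}}
 \bigl(\xi_k^2-2\varepsilon_k\inner{R_kw_k}{U_k}\bigr),\qquad
 Y_k'=\min\{Y_k,3y\}.
\]
Because $\norm{R_kw_k}\le\norm{w_k}$, we have
$-2\xi_k\le Y_k\le2\xi_k+\xi_k^2$. If $\xi_k\le y$, then $Y_k'=Y_k\le3\xi_k$.
If $\xi_k>y$, then $Y_k'\le3y<3\xi_k$. Hence
\[
 |Y_k'|\le3\xi_k,\qquad Y_k'\le3y,\qquad
 \E_kY_k'\le\E_kY_k\le\sigma^2\varepsilon_k^2 .
\]
On $\{\norm{w_k}<1\}$ we also have $\norm{w_{k+1}}^2\le\norm{w_k}^2+Y_k$.
Summing up to the first index $n$ with $\norm{w_n}\ge1$ shows that
\[
 \mathcal E\subset\Bigl\{\max_{a<n\le b}\sum_{k=a}^{n-1}Y_k'\ge1\Bigr\}.
\]

For $z\le z_0$ one has $e^z\le1+z+z^2+e^{z_0}|z|^p$, as is seen by treating
$z\le1$ and $z>1$ separately. Thus, for $s>0$,
\[
 \E_ke^{sY_k'}\le e^{\psi_k},\qquad
 \psi_k:=\sigma^2(s+9s^2)\varepsilon_k^2+e^{3ys}(3\sigma s)^p\varepsilon_k^p .
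\]
The maximal inequality for the nonnegative supermartingale
$\exp\sum_{k=a}^{n-1}(sY_k'-\psi_k)$ now gives
\begin{equation}\label{eq:ville}
 \PP(\mathcal E)\le
 \exp\bigl(-s+\sigma^2(s+9s^2)V+e^{s/(4r)}(3\sigma s)^pA\bigr).
\end{equation}

Take $s=\min\{(20\sigma^2V)^{-1},\,2r\log(1/A)\}$, and suppose first that
$s\ge1$. Then $\sigma^2(s+9s^2)V\le s/2$ and $A\le e^{-s/(2r)}$. The last term
in the exponent of \eqref{eq:ville} is therefore at most
$\sup_{t\ge0}(3\sigma t)^pe^{-t/(4r)}<\infty$. Consequently
$\PP(\mathcal E)\le Ce^{-s/2}$. If $s<1$, the same bound is trivial for
$C\ge e^{1/2}$. Finally, $e^{-s/2}=\max\{A^r,e^{-1/(40\sigma^2V)}\}$.
\end{proof}

\begin{theorem}\label{thm:pathwise}
Assume $(\mathrm M_p)$ with $p\ge2$. Suppose that a Halpern schedule satisfies
\eqref{eq:P} and
\begin{equation}\label{eq:Ar}
 \sum_j\Bigl(\sum_{k\in I_j}\varepsilon_k^p\Bigr)^r<\infty
 \qquad\text{for some }r\ge1 .
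\end{equation}
Then, almost surely, $X_n\to x^*$ if and only if $\varepsilon_nU_n\to0$.
\end{theorem}

\begin{proof}
If $(X_n)$ converges, then solving \eqref{eq:alg} for $\varepsilon_nU_n$ shows
that $\varepsilon_nU_n\to0$.

For the converse we follow the comparison argument of \cite{CF}. Let $(x_n)$ be
the noiseless orbit with $x_0=u$. Put $e_n=X_n-x_n$ and
$R_nz=T_{\varepsilon_n}(x_n+z)-T_{\varepsilon_n}x_n$, so that
\[
 e_{n+1}=(1-\alpha_n)(R_ne_n-\varepsilon_nU_n).
\]
Let $w^{(j)}$ solve the same recursion with $w^{(j)}_{\nu_j}=0$, and let
$Z_j=\max_{\nu_j\le n\le\nu_{j+1}}\norm{w^{(j)}_n}$.

By \eqref{eq:P} and \eqref{eq:Ar}, the bounds of Lemma~\ref{lem:block} are
summable over the blocks. By Borel--Cantelli, the following holds almost surely
for each $\delta\in\{1,\frac12,\frac13,\dots\}$: for all large $j$, either
$Z_j<\delta$ or some $k\in I_j$ has $\varepsilon_k\norm{U_k}>\delta/(12r)$.
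Hence $Z_j\to0$ almost surely on $\{\varepsilon_nU_n\to0\}$.

Since each $R_k$ is nonexpansive,
$\norm{e_n-w_n^{(j)}}\le\norm{e_{\nu_j}}\prod_{k=\nu_j}^{n-1}(1-\alpha_k)$ for
$\nu_j\le n\le\nu_{j+1}$. Therefore
\[
 \norm{e_{\nu_{j+1}}}\le e^{-1}\norm{e_{\nu_j}}+Z_j,\qquad
 \max_{n\in I_j}\norm{e_n}\le\norm{e_{\nu_j}}+Z_j .
\]
Thus $Z_j\to0$ implies $e_n\to0$, and Theorem~\ref{thm:det} gives $X_n\to x^*$.
\end{proof}

\begin{theorem}\label{thm:criterion}
Fix $p\ge2$ and a Halpern schedule. The following are equivalent.
\begin{enumerate}
\item[(a)] $X_n\to x^*$ almost surely for every instance satisfying $(\mathrm M_p)$.
\item[(b)] $\sum_n\varepsilon_n^p<\infty$ and \eqref{eq:P} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (b), condition \eqref{eq:Ar} holds with $r=1$. Also
$\E\sum_n\norm{\varepsilon_nU_n}^p<\infty$, so $\varepsilon_nU_n\to0$ almost
surely. Theorem~\ref{thm:pathwise} gives (a).

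If $\sum_n\varepsilon_n^p=\infty$, then $\sum_n\eta_n^p=\infty$ and
Example~\ref{ex:spikes} violates (a). If \eqref{eq:P} fails, then
Example~\ref{ex:gauss} violates (a).
\end{proof}

For the steps $n^{-1/2}$, the criterion tells how weak the anchor may be.

\begin{corollary}\label{cor:loglog}
Let $p>2$. Consider a Halpern schedule with $\varepsilon_n=n^{-1/2}$ and
$\alpha_n=a_n/n$ for large $n$, where $(a_n)$ is positive and nondecreasing.
Then statement \textup{(a)} of Theorem~\ref{thm:criterion} holds if and only if
$a_n/\log\log n\to\infty$.
\end{corollary}

\begin{proof}
Only \eqref{eq:P} is at issue. For large $j$ and $n$,
\[
 \frac1{a_{\nu_{j+1}}}\le V_j\le\frac2{a_{\nu_j}},\qquad
 j\le\sum_{k<\nu_j}\alpha_k\le2j,\qquad
 C^{-1}\log n\le\sum_{k<n}\alpha_k\le Ca_n\log n .
\]
If $a_n/\log\log n\to\infty$, then
$\log j\le\log(Ca_{\nu_j})+\log\log\nu_j=o(a_{\nu_j})$. So $V_j\log j\to0$,
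which implies \eqref{eq:P}.

Conversely, \eqref{eq:P} makes the nonincreasing sequence $\exp(-ca_{\nu_j})$
summable, hence $o(1/j)$, for each $c>0$. Thus $a_{\nu_j}/\log j\to\infty$.
For $n\in I_j$ we have $a_n\ge a_{\nu_j}$ and $\log\log n\le\log j+O(1)$, and
the claim follows.
\end{proof}

\section{Stochastic last-iterate estimates}\label{sec:rates}

We start the envelope potential of \cite{GS,CR} at a late time $m$ and apply it
to the decreasing family $(f_n)$. The noise before time $m$ then enters only
through $\E\norm{X_m-x^*}^2$, which the anchor keeps bounded.

\begin{lemma}\label{lem:upper}
Assume $(\mathrm M_2)$, and let $m<K$. Suppose that $\varepsilon_n\le1/L$ and
that $\lambda_n$ is nonincreasing for $m\le n\le K$. With
$s_k=\sum_{i=k}^{K-1}\eta_i$,
\[
 \E f(X_K)-f^*\le\frac{\lambda_m}2\norm{u-x^*}^2
 +\frac{\E\norm{X_m-x^*}^2}{4s_m}
 +\sigma^2\sum_{k=m}^{K-1}\frac{\eta_k^2}{4s_{k+1}+2/L_m}.
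\]
\end{lemma}

\begin{proof}
Put $\Phi_k=M_{2s_k}f_k(X_k)$. For $m\le k<K$, write $H=M_{2s_{k+1}}f_k$ and
$y=X_k-\eta_k\nabla f_k(X_k)$. Since $f_{k+1}\le f_k$, identity
\eqref{eq:tikhonov} and the smoothness bound in Lemma~\ref{lem:envelope} give
\[
 \Phi_{k+1}\le H(y-\eta_kU_k)
 \le H(y)-\eta_k\inner{\nabla H(y)}{U_k}
 +\frac{\eta_k^2\norm{U_k}^2}{4s_{k+1}+2/L_k}.
\]
The second part of that lemma gives $H(y)\le\Phi_k$. The vector $\nabla H(y)$
is $\F_k$-measurable and square integrable, so the linear term has mean zero.
Take expectations, use $L_k\le L_m$, and sum over $k$. It remains to note that
$\Phi_K=f_K(X_K)\ge f(X_K)$ and
$\Phi_m\le f_m(x^*)+\norm{X_m-x^*}^2/(4s_m)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider a Halpern schedule with $\varepsilon_n=l(n)/\sqrt n$ for large $n$,
where $l$ is slowly varying. Suppose that $\varepsilon_n^2/\alpha_n\to0$ and
that $(\lambda_n)$ is eventually nonincreasing. Then, for each fixed
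$\theta\in(0,1)$,
\[
 W_K\le\frac{D^2}2\lambda_{\lceil\theta K\rceil}
 +(1+o(1))\left(\frac{D^2}{8(1-\sqrt\theta)K\varepsilon_K}
 +\frac{\sigma^2\varepsilon_K\log K}8\right).
\]
\end{theorem}

\begin{proof}
For an admissible instance, convexity of $\norm\cdot^2$, centering of $U_n$ and
nonexpansiveness of $T_{\varepsilon_n}$ give
\[
 \E\norm{X_{n+1}-x^*}^2\le(1-\alpha_n)\E\norm{X_n-x^*}^2
 +\alpha_nD^2+\sigma^2\varepsilon_n^2 .
\]
Hence $\E\norm{X_n-x^*}^2\le D^2+d_n$, where $d_0=0$ and
$d_{n+1}=(1-\alpha_n)d_n+\sigma^2\varepsilon_n^2$. The sequence $(d_n)$ does not
depend on the instance. For each $\delta>0$ we eventually have
$\sigma^2\varepsilon_n^2\le\delta\alpha_n$, and then
$(d_{n+1}-\delta)_+\le(1-\alpha_n)(d_n-\delta)_+$. Since
$\sum_n\alpha_n=\infty$, this shows that $d_n\to0$.

Apply Lemma~\ref{lem:upper} with $m=\lceil\theta K\rceil$. Because
$\lambda_n\to0$, we have $2/L_m\ge1/L$ for large $K$.
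Lemma~\ref{lem:harmonic} evaluates $s_m$ and the noise sum.
\end{proof}

For the lower bounds the schedule is arbitrary. No monotonicity, regularity or
smallness is assumed. Put $\ell=1/(2L)$ and
\begin{equation}\label{eq:gamma}
 \gamma_{k,K}=\varepsilon_k\prod_{i=k}^{K-1}(1-\alpha_i),\quad
 \tau_{k,K}=\sum_{i=k}^{K-1}\gamma_{i,K},\quad
 t_K=\tau_{0,K},\quad
 N_K=\sum_{K/2\le k<K}\frac{\gamma_{k,K}^2}{\tau_{k+1,K}+\ell}.
\end{equation}
Thus $\gamma_{k,K}$ is the weight of the $k$th stochastic gradient in $X_K$.
Example~\ref{ex:huber} shows that
\begin{equation}\label{eq:lower}
 4W_K\ge\frac{D^2}{t_K+\ell}
 +\sigma^2\sum_{k<K}\frac{\gamma_{k,K}^2}{\tau_{k+1,K}+\ell}
 \ge\frac{D^2}{t_K+\ell}+\sigma^2N_K .
\end{equation}
At one prescribed horizon both terms can be of order $K^{-1/2}$. However,
keeping $N_K$ small at all horizons limits the growth of $t_K$.

\begin{theorem}\label{thm:lower}
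Every schedule satisfies $\limsup_KW_K/\varphi_K\ge\sigma D/4$. Moreover, for
every schedule there is a single admissible instance, with independent errors
bounded by $\sigma$, for which $\limsup_K(\E f(X_K)-f^*)/\varphi_K>0$.
\end{theorem}

\begin{proof}
Let $\beta=\limsup_KN_K/\varphi_K$. If $\beta<\infty$, then
Lemma~\ref{lem:window} gives $\limsup_K\varphi_K(t_K+\ell)\le4\beta$. By
\eqref{eq:lower}, the ratio $W_K/\varphi_K$ is therefore unbounded when
$\beta\in\{0,\infty\}$. In all other cases,
\[
 \limsup_K\frac{4W_K}{\varphi_K}\ge\frac{D^2}{4\beta}+\sigma^2\beta\ge\sigma D .
\]

For the second claim we combine infinitely many coordinates of the two types in
Example~\ref{ex:huber}. Suppose that $\beta>0$. Choose $c>0$ and indices
$K_i\ge2$ with $K_{i+1}\ge2K_i$ and $N_{K_i}\ge c\varphi_{K_i}$. For every $i$
and every integer $k\in[K_i/2,K_i)$, take a coordinate of type II with noise
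time $k$ and horizon $K_i$. These intervals are disjoint, so
$\norm{U_k}\le\sigma$ for all $k$. We obtain
$f(X_{K_i})-f^*\ge c\sigma^2\varphi_{K_i}/4$.

If $\beta=0$, choose increasing indices $K_i\ge2$, $i\ge1$, with
$\varphi_{K_i}(t_{K_i}+\ell)\le4^{-i}$. For each $i$, take a coordinate of type I
with size $2^{-i}D$ and horizon $K_i$. Then $\norm u\le D$ and
$f(X_{K_i})-f^*\ge D^2\varphi_{K_i}/4$.
\end{proof}

\begin{lemma}\label{lem:necessary}
If a schedule satisfies $W_K=O(\varphi_K)$, then $\sum_n\eta_n^2=\infty$ and
$\sum_n\alpha_n=\infty$.
\end{lemma}

\begin{proof}
Suppose that one of the two series converges. We claim that
\begin{equation}\label{eq:hardy}
 \frac1{4W_K}\le\frac\ell{D^2}+\sum_{k<K}c_k
 \qquad\text{for some }c_k\ge0\text{ with }\sum_kc_k^2<\infty .
\end{equation}
If $\sum_n\eta_n^2<\infty$, this follows from \eqref{eq:lower} and
$\gamma_{k,K}\le\eta_k$, with $c_k=\eta_k/D^2$.

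If $\sum_n\alpha_n<\infty$, then $\rho:=\prod_n(1-\alpha_n)>0$ and
$\rho\eta_k\le\gamma_{k,K}\le\eta_k$. Put
$G_K=D^2+\sigma^2\rho^2\sum_{k<K}\eta_k^2$. By \eqref{eq:lower},
$4W_K\ge G_K/(\ell+\sum_{k<K}\eta_k)$. So \eqref{eq:hardy} holds with
$c_k=\eta_k/G_{k+1}$, since
$\sigma^2\rho^2c_k^2\le G_k^{-1}-G_{k+1}^{-1}$.

Hardy's inequality $\sum_K(K^{-1}\sum_{k<K}c_k)^2\le4\sum_kc_k^2$ and
\eqref{eq:hardy} give $\sum_K(KW_K)^{-2}<\infty$. This contradicts
$W_K=O(\varphi_K)$, because $(K\varphi_K)^{-2}=1/(K\log K)$ is not summable.
\end{proof}

\section{Moments above two and the optimal rate}\label{sec:main}

We now combine the pathwise and the expected estimates.

\begin{theorem}\label{thm:main}
The following statements hold for HalpernSGD.
\begin{enumerate}
\item[(i)] Let the schedule be \eqref{eq:opt} or \eqref{eq:CF}, and assume
$(\mathrm M_2)$. Then, almost surely,
\[
 X_n\to P_S(u)\quad\Longleftrightarrow\quad\varepsilon_nU_n\to0 .
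\]
In particular, $X_n\to P_S(u)$ almost surely if $(\mathrm M_p)$ holds for some
$p>2$.
\item[(ii)] For the schedule \eqref{eq:opt},
\[
 W_K\le\Bigl(\frac{D^2}{8\kappa}+\frac{\kappa\sigma^2}8+o(1)\Bigr)
 \sqrt{\frac{\log K}K}.
\]
The constant equals $\sigma D/4$ when $\kappa=D/\sigma$. For the schedule
\eqref{eq:CF}, $W_K=\Theta((\log K)/\sqrt K)$.
\item[(iii)] For every schedule,
$\limsup_K\sqrt{K/\log K}\,W_K\ge\sigma D/4$. This upper limit is infinite if
$\sum_n\alpha_n<\infty$, and in particular for SGD.
\item[(iv)] For every schedule with $W_K=O(\sqrt{(\log K)/K})$, and for
\eqref{eq:CF}, there is an admissible instance with $\PP(X_n\to P_S(u))=0$.
Thus $p>2$ cannot be replaced by $p=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $j$ be large. For \eqref{eq:opt} we have
$\varepsilon_k^2/\alpha_k=\kappa^2/\sqrt{\log k}$, so
\[
 V_j\le\frac{2\kappa^2}{\sqrt{\log\nu_j}},\qquad
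 j\le\sum_{k<\nu_j}\alpha_k\le C+2\sqrt{\log\nu_j}.
\]
Hence $V_j=O(1/j)$. For \eqref{eq:CF}, the corresponding bounds are
$V_j\le2/\log\nu_j$ and $j\le C+\frac12(\log\nu_j)^2$, so $V_j=O(j^{-1/2})$.
In both cases Theorem~\ref{thm:pathwise} applies with $p=2$ and $r=3$. Under
$(\mathrm M_p)$ with $p>2$, we have
$\E\sum_n\norm{\varepsilon_nU_n}^p\le\sigma^p\sum_n\varepsilon_n^p<\infty$.
So $\varepsilon_nU_n\to0$ almost surely.

(ii) For \eqref{eq:opt}, the sequence
$\lambda_n=1/(\kappa(1-\alpha_n)\sqrt n)$ is eventually decreasing, and
$\lambda_{\lceil\theta K\rceil}=o(\varphi_K)$ for fixed $\theta$. Also
$1/(K\varepsilon_K)=\varphi_K/\kappa$ and $\varepsilon_K\log K=\kappa\varphi_K$.
Theorem~\ref{thm:upper} gives
\[
 \limsup_K\frac{W_K}{\varphi_K}\le
 \frac{D^2}{8\kappa(1-\sqrt\theta)}+\frac{\kappa\sigma^2}8 ,
\]
and we let $\theta\downarrow0$.

For \eqref{eq:CF}, the sequence $\lambda_n=\log n/((1-\alpha_n)\sqrt n)$
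decreases from some index $n_0$ on. The same theorem gives
$W_K=O((\log K)/\sqrt K)$. For the reverse bound, note that
$t_{n+1}=(1-\alpha_n)t_n+\alpha_n/\lambda_n$. By induction,
$t_K\le\max\{t_{n_0},1/\lambda_K\}$ for $K\ge n_0$. Then \eqref{eq:lower} gives
$W_K\ge(\frac14-o(1))D^2\lambda_K$.

(iii) This follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:necessary}.

(iv) We have $\sum_n\eta_n^2=\infty$, by Lemma~\ref{lem:necessary} in the first
case and directly in the second. Apply Example~\ref{ex:spikes} with $p=2$.
\end{proof}

The tuning of $\kappa$ affects only the constant. Each instance satisfying
$(\mathrm M_2)$ is admissible for some $D$. So for any $\kappa>0$, the schedule
\eqref{eq:opt} gives $\E f(X_K)-f^*=O(\varphi_K)$ on every such instance. By
Theorem~\ref{thm:lower}, no schedule gives $o(\varphi_K)$ on every instance.

\section{Applications}\label{sec:appl}

\subsection{Sampling with finite variance}

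The equivalence in Theorem~\ref{thm:main}(i) also yields convergence for many
oracles that have no moment above the second.

\begin{corollary}\label{cor:iid}
Let the schedule be \eqref{eq:opt} or \eqref{eq:CF}, and assume
$(\mathrm M_2)$. Suppose that $\PP(\norm{U_n}>t)\le\PP(\Xi>t)$ for all $n$ and
all $t>0$, where $\Xi\ge0$ and $\E\,\Xi^2<\infty$. Then $X_n\to x^*$ almost surely.
\end{corollary}

\begin{proof}
For $\delta>0$ we have
$\sum_{n\ge1}\PP(\norm{U_n}>\delta\sqrt n)\le\delta^{-2}\E\,\Xi^2$. Hence
$U_n/\sqrt n\to0$ almost surely, and $\varepsilon_n=O(n^{-1/2})$.
\end{proof}

For example, let $f(x)=\E\,\phi(\inner ax,b)$ have a minimizer. Assume that
$\phi(\cdot,b)$ is convex, with a $1$-Lipschitz derivative bounded by $1$ in
absolute value, as in logistic and Huber regression. Assume also that
$\E\norm a^2<\infty$, and use a fresh independent sample $(a_n,b_n)$ at each
step. Then $(\mathrm M_2)$ holds with $\sigma^2=\E\norm a^2$, and
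$\norm{U_n}\le\norm{a_n}+\E\norm a$. So the corollary applies.

\subsection{Arbitrary noise of bounded variance}

By Theorem~\ref{thm:main}(iv), convergence for all noise satisfying
$(\mathrm M_2)$ requires some loss in the rate. A factor $\log\log K$ is
enough. Divide the steps in \eqref{eq:opt} by $\log\log n$ for large $n$. Then
$\sum_n\varepsilon_n^2<\infty$, which implies \eqref{eq:P} because
$e^{-c/V}\le V/c$. Theorems~\ref{thm:criterion} and~\ref{thm:upper} give almost
sure convergence and $W_K=O(\varphi_K\log\log K)$.

\section{Comparison with related work}\label{sec:comparison}

\subsection{Colao--Foglia}

Theorem~\ref{thm:det}, the blocks $I_j$ and the comparison with restarted
perturbations come from \cite{CF}. There the perturbation is estimated by
$\E Z_j^p\le CV_j^{p/2}$, and summing this bound for \eqref{eq:CF} requires
$p>4$. Lemma~\ref{lem:block} replaces that estimate. Their Example~B.3 already
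shows that bounded variance is insufficient for a schedule of the form
\eqref{eq:CF}, and Example~\ref{ex:spikes} adapts it.
Theorem~\ref{thm:main}(i) shows that such spikes are the only obstruction.
Their other results allow biased oracles, which we do not consider.

\subsection{Grimmer--Shen and Condat--Richt\'arik}

Grimmer and Shen \cite{GS} found the exact worst-case gap of SGD at a fixed
horizon for steps at most $3/(2L)$. It is one quarter of the middle expression
in \eqref{eq:lower} with $\alpha_n\equiv0$, and steps tuned to the horizon make
it asymptotic to $\sigma D/\sqrt K$. Condat and Richt\'arik \cite{CR} used the
Moreau envelope directly as a potential and treated composite problems. We
take from these papers the potential and the separable Huber construction, and
extend both to the anchored iteration. The new issue in \eqref{eq:minimax} is
that one schedule must serve all horizons. The statement about SGD in
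Theorem~\ref{thm:main}(iii) is a short consequence of their lower bound. Its
role is to show that \eqref{eq:opt} has a guarantee that no SGD schedule has.

\subsection{Kornowski--Shamir}

Kornowski and Shamir \cite{KS} proved that $\sqrt{(\log K)/K}$ is the optimal
horizon-free order for projected subgradient methods on Lipschitz functions
over a bounded domain. The step size in \eqref{eq:opt} appears there. So do
the use of a late starting time in the upper bound and the idea of bounding
step sums window by window in the lower bound. Their upper bound uses the
diameter of the domain, their lower bound uses nonsmooth functions, and their
constants do not match. Our problem is smooth and unconstrained, and
Lemma~\ref{lem:window} gives the sharp constant for arbitrary anchor weights.

\subsection{Kassing--Weissmann--D\"oring}

By \eqref{eq:tikhonov}, HalpernSGD with $u=0$ is the regularized SGD of
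\cite{KWD}. That paper allows the variance to grow with the objective gap. It
proves almost sure strong convergence with square-summable steps and further
conditions, and an expected gap $O(K^{-1/3})$. It asks whether the rate can be
improved towards that of SGD. Theorem~\ref{thm:main} answers this for bounded
variance.

\subsection{Other results}

Alacaoglu, Malitsky and Wright \cite{AMW} obtain last-iterate rates of order
$K^{-1/2}$, up to logarithms, for an anchored method under a weaker variance
assumption. Averaging with the initial point is also known to stabilize online
mirror descent with varying steps \cite{FHPF}. For unanchored SGD,
time-uniform high-probability rates are studied in \cite{LCW} and almost sure
objective rates in \cite{OPW}. These criteria differ from the expected gap.

Condition \eqref{eq:P} has the form of Prokhorov's criterion for the strong law
of large numbers \cite{Prokhorov}. Exponential series of this kind are
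classical sufficient conditions in stochastic approximation with sub-Gaussian
noise \cite{Benaim}. The interplay between $p$th moments and step sizes is
studied in \cite{NNNM} for a fixed mean field. Here the restoring force along
$S$ vanishes, and the separate condition \eqref{eq:P} is needed.

\subsection{Summary of assumptions and conclusions}

Table~\ref{tab:summary} lists the closest horizon-free results.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.23\textwidth}
>{\raggedright\arraybackslash}p{0.24\textwidth}
>{\raggedright\arraybackslash}p{0.29\textwidth}@{}}
\toprule
Reference & Setting & A.s.\ convergence to $P_S(u)$ & Expected last-iterate gap\\
\midrule
\cite{KWD} & Smooth, anchored & $p=2$, square-summable steps & $O(K^{-1/3})$\\
\cite{CF} & Smooth, schedule \eqref{eq:CF} & $p>4$ & $O((\log K)^2/\sqrt K)$\\
\cite{CF} & Smooth, $\varepsilon_n=n^{-1/2}$, $\alpha_n=1/(n+2)$
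 & Can fail, by Corollary~\ref{cor:loglog} & $O((\log K)/\sqrt K)$\\
\cite{KS} & Lipschitz, bounded domain & No anchor & $\Theta(\sqrt{(\log K)/K})$\\
This paper & Smooth, schedule \eqref{eq:CF} & $p>2$, sharp & $\Theta((\log K)/\sqrt K)$\\
This paper & Smooth, schedule \eqref{eq:opt} & $p>2$, sharp
 & $(\frac14+o(1))\sigma D\sqrt{(\log K)/K}$, optimal\\
\bottomrule
\end{tabular}
\caption{Moment conditions and horizon-free rates.}\label{tab:summary}
\end{table}

\section{Conclusion}

One explicit schedule gives HalpernSGD its best possible worst-case
last-iterate rate, including the leading constant. The same schedule gives
almost sure strong convergence under any bounded conditional moment above the
second. The loss relative to $K^{-1/2}$ drops from $(\log K)^2$ to
$\sqrt{\log K}$ and cannot drop further. The anchor is needed for this rate as
well as for selecting the limit.

Our lower bounds on the rate concern deterministic schedules. They use
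unbounded dimension and errors whose law changes with time. We do not know
whether the remaining logarithm can be removed in fixed dimension or for
identically distributed additive errors.

\appendix
\section{Auxiliary summability lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:harmonic}
Suppose that $\alpha_n\to0$ and that $\varepsilon_n=l(n)/\sqrt n$ for large $n$,
with $l$ slowly varying. Fix $\theta\in(0,1)$, and let $m=\lceil\theta K\rceil$
and $s_k=\sum_{i=k}^{K-1}\eta_i$. As $K\to\infty$,
\[
 s_m\sim2(1-\sqrt\theta)K\varepsilon_K,\qquad
 \sum_{k=m}^{K-1}\frac{\eta_k^2}{4s_{k+1}+1/L}
 \le\Bigl(\frac18+o(1)\Bigr)\varepsilon_K\log K .
\]
\end{lemma}

\begin{proof}
Slow variation gives $l(k)/l(K)\to1$ uniformly for $m\le k\le K$, and
$\log l(K)=o(\log K)$. Both facts are immediate for the functions $l$ used in
this paper. Thus $\eta_k=(1+o(1))\varepsilon_K\sqrt{K/k}$ uniformly in this
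range, and summation proves the first claim.

With $i=K-1-k$, we also have $s_{k+1}\ge(1-o(1))i\varepsilon_K$. The terms with
$i\ge K/\log K$ therefore contribute $O(\varepsilon_K\log\log K)$. In the other
terms $\eta_k=(1+o(1))\varepsilon_K$ uniformly. Up to a factor $1+o(1)$, their
sum is at most
\[
 \sum_{i=0}^K\frac{\varepsilon_K^2}{4i\varepsilon_K+1/L}
 \le L\varepsilon_K^2+\frac{\varepsilon_K}4\log(1+4LK\varepsilon_K)
 \sim\frac{\varepsilon_K\log K}8 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:window}
For any schedule, define $t_K$ and $N_K$ by \eqref{eq:gamma}. If
$\beta:=\limsup_KN_K/\varphi_K$ is finite, then
$\limsup_K\varphi_Kt_K\le4\beta$.
\end{lemma}

\begin{proof}
\emph{Step 1: one window.} Let $a<b\le2a$, and suppose that $N_K\le B$ for
$a<K\le b$. We show that, for every $h>0$,
\begin{equation}\label{eq:window}
 t_b\le t_a+Q+2d,\qquad
 Q:=\frac{B(b-a)}{\log(1+h/\ell)},\qquad d:=h+\sqrt{B\ell}.
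\end{equation}
Write $\gamma_k=\gamma_{k,b}$, $\Delta=\tau_{a,b}$ and
$\rho_K=\prod_{i=K}^{b-1}(1-\alpha_i)\in(0,1]$. For $a\le k<K\le b$ we have
$k\ge K/2$ and $\gamma_{k,K}=\gamma_k/\rho_K$. Hence
\begin{equation}\label{eq:deanchor}
 B\ge\sum_{k=a}^{K-1}\frac{\gamma_k^2}{\rho_K^2\ell+\rho_K\sum_{k<i<K}\gamma_i}
 \ge\sum_{k=a}^{K-1}\frac{\gamma_k^2}{\ell+\sum_{k<i<K}\gamma_i}.
\end{equation}
The term $k=K-1$ shows that $\gamma_k\le\sqrt{B\ell}$ for $a\le k<b$. Multiply
\eqref{eq:deanchor} by $\gamma_K$ and sum over $a<K<b$. Using $x\ge\log(1+x)$
and telescoping, we obtain
\[
 B\Delta\ge\sum_{k=a}^{b-1}\gamma_k^2\sum_{K=k+1}^{b-1}
 \frac{\gamma_K}{\ell+\sum_{k<i<K}\gamma_i}
 \ge\sum_{k=a}^{b-1}\gamma_k^2\log\Bigl(1+\frac{\tau_{k+1,b}}\ell\Bigr).
\]
Let $k_0$ be the least $k\in[a,b)$ with $\tau_{k+1,b}<h$. It exists because
$\tau_{b,b}=0$. Then $\tau_{k_0,b}\le d$, so
$\sum_{a\le k<k_0}\gamma_k\ge\Delta-d$. By Cauchy--Schwarz and the last display,
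\[
 \Delta(\Delta-2d)\le(\Delta-d)_+^2
 \le(b-a)\sum_{a\le k<k_0}\gamma_k^2\le Q\Delta .
\]
Thus $\Delta\le Q+2d$. Since $t_b=\rho_at_a+\Delta$, this proves
\eqref{eq:window}.

\emph{Step 2: passage to the limit.} Fix $\beta'>\beta$ and
$\theta\in(\frac12,1)$. The sequence $(\varphi_K)$ decreases for $K\ge3$. So for
large $b$ we may apply Step~1 with
\[
 a=\lceil\theta b\rceil,\qquad B=\beta'\varphi_a,\qquad h=\sqrt b/\log b .
\]
Here $\varphi_b/\varphi_a\to\sqrt\theta$, $\log(1+h/\ell)\sim\frac12\log b$ and
$\varphi_bd\to0$. For $y_K=\varphi_Kt_K$, inequality \eqref{eq:window} becomes
\[
 y_b\le(\sqrt\theta+o(1))\,y_{\lceil\theta b\rceil}
 +\frac{2\beta'(1-\theta)}{\sqrt\theta}+o(1).
\]
Since $\sqrt\theta<1$, strong induction shows that $(y_b)$ is bounded. Taking
upper limits gives $\limsup_by_b\le2\beta'(1+\sqrt\theta)/\sqrt\theta$. Now let
$\theta\uparrow1$ and $\beta'\downarrow\beta$.
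\end{proof}

\section{Counterexamples}\label{app:examples}

In all examples $X_0=u$, the errors are independent, and
$\F_n=\sigma(U_0,\dots,U_{n-1})$.

\begin{example}\label{ex:huber}
We adapt the construction of \cite{GS} to an arbitrary schedule with anchor.
For $g>0$, define the Huber function
\[
 h_g(y)=\begin{cases}Ly^2/2,&|y|\le g/L,\\ g|y|-\ell g^2,&|y|>g/L.\end{cases}
\]
It is even and convex, with an $L$-Lipschitz derivative. It satisfies
$|h_g'|\le g$ and $h_g(y)\ge g|y|-\ell g^2$.

Take any finite or countable family of slopes $g_i>0$. On the Hilbert space of
square-summable families, $f(x)=\sum_ih_{g_i}(x_i)$ is convex with
$L$-Lipschitz gradient, $S=\{0\}$ and $f^*=0$. The iteration acts on each
coordinate separately. Consider a coordinate $(y_n)$ with slope $g$ and anchor
value $v$. At a step where it receives no noise,
$y_{n+1}-v\ge(1-\alpha_n)(y_n-v-\varepsilon_ng)$. If it receives no noise at
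times $m,\dots,K-1$, it follows that
\begin{equation}\label{eq:coordinate}
 y_K-v\ge(y_m-v)\prod_{i=m}^{K-1}(1-\alpha_i)-g\,\tau_{m,K}.
\end{equation}
We use two types of coordinates, each tuned to a horizon $K$.

\emph{Type I, of size $\rho>0$.} Let $y_0=v=\rho$ and $g=\rho/(2(t_K+\ell))$,
with no noise. By \eqref{eq:coordinate}, $y_K\ge\rho-gt_K$. Therefore
\[
 h_g(y_K)\ge g\rho-g^2(t_K+\ell)=\frac{\rho^2}{4(t_K+\ell)} .
\]

\emph{Type II, with noise time $k<K$.} Let $y_0=v=0$ and
$g=\sigma\gamma_{k,K}/(2(\tau_{k+1,K}+\ell))$. The coordinate receives the error
$\pm\sigma$, with a fair random sign, at time $k$, and no error at other times.
Then $y_k=0$ and $|y_{k+1}|=\sigma\eta_k$. By symmetry and
\eqref{eq:coordinate}, $|y_K|\ge\sigma\gamma_{k,K}-g\tau_{k+1,K}$. For either
sign,
\[
 h_g(y_K)\ge\frac{\sigma^2\gamma_{k,K}^2}{4(\tau_{k+1,K}+\ell)} .
\]

Now take one coordinate of type I with size $D$, and one of type II for each
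$k<K$. This instance is admissible, and it proves \eqref{eq:lower}.
\end{example}

\begin{example}\label{ex:spikes}
Let $p\ge2$, and take any schedule with $\sum_n\eta_n^p=\infty$. Let $\HH=\R$,
$f=0$ and $u=0$, so that $x^*=0$. Let $U_n$ be symmetric, with
$|U_n|=\sigma/\eta_n$ with probability $\min\{1,\eta_n^p\}$ and $U_n=0$
otherwise. Then $(\mathrm M_p)$ holds. By the second Borel--Cantelli lemma,
almost surely
\[
 |X_{n+1}-(1-\alpha_n)X_n|=\eta_n|U_n|=\sigma
\]
for infinitely many $n$. Hence $\PP(X_n\to0)=0$.
\end{example}

\begin{example}\label{ex:gauss}
Take a Halpern schedule with $\sum_j\exp(-c/V_j)=\infty$ for some $c>0$. Again
let $\HH=\R$, $f=0$ and $u=0$. Let the $U_n$ be centered Gaussians of variance
$s^2$, where $s>0$ is chosen so that $\E|U_n|^p=\sigma^p$. The variables
\[
 \Gamma_j:=X_{\nu_{j+1}}-X_{\nu_j}\prod_{k\in I_j}(1-\alpha_k)
 =-\sum_{k\in I_j}\gamma_{k,\nu_{j+1}}U_k
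\]
are independent centered Gaussians. For large $j$ we have $\alpha_k\le\frac12$
on $I_j$. Then $\prod_{k\in I_j}(1-\alpha_k)\ge e^{-4}$, and so
$\operatorname{Var}\Gamma_j\ge s^2e^{-8}V_j$.

A standard Gaussian exceeds $t\ge0$ with probability at least $c_0e^{-t^2}$,
for an absolute constant $c_0>0$. Hence, for large $j$,
\[
 \PP\bigl(|\Gamma_j|\ge se^{-4}\sqrt c\bigr)\ge c_0\exp(-c/V_j).
\]
Almost surely, these events occur infinitely often. Since $X_n\to0$ would force
$\Gamma_j\to0$, we conclude that $\PP(X_n\to0)=0$.
\end{example}

\end{document}
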